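\documentclass[a4paper,10pt,notitlepage]{article}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Smooth exact penalty functions and descent methods:\\ an integral test for convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact penalty functions of Huyer--Neumaier type contain an additional variable $\varepsilon$, which is meant to make
them accessible to methods of smooth optimization. We ask whether these methods actually minimize them. For the standard
functions of this class the answer is negative. Near every nondegenerate solution there is an open set of starting
points from which steepest descent misses the solution, for every choice of Armijo steps. We prove that for an exact
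penalty function with the penalty term $\lambda\beta(\varepsilon)$ and a general weight, steepest descent is locally
convergent if and only if $\int_0^1 d\varepsilon/\beta'(\varepsilon)=\infty$. In particular, the substitution
$\varepsilon\mapsto\varepsilon^p$, which has no effect on exactness, repairs the basic penalty function precisely when
$p\ge2$. For $1\le p<2$ the gradient flow misses the solution from almost every starting point. Damped Newton's method
fails for $p=1$ even on convex problems, converges locally for $p>1$, and does so linearly for $p>2$.
\end{abstract}

\section{Introduction}

An exact penalty function \cite{HanMangasarian,DiPilloGrippo} converts a constrained problem into one unconstrained
problem with the same solutions, usually at the cost of differentiability. Huyer and Neumaier \cite{HuyerNeumaier}
avoided this cost by making the weight of a quadratic penalty an optimization variable. Their construction was
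generalized in \cite{WangMaZhou} and applied to optimal control and semi-infinite programming in \cite{LiYu,LinLoxton}.
Its exactness was characterized by Dolgopolik \cite{DolgopolikI,DolgopolikII}.

We describe the construction for the problem
$$
  \min f(x)\quad\text{subject to}\quad h(x)=0, \eqno{(\mathcal P)}
$$
where $f\colon\mathbb R^n\to\mathbb R$ and $h\colon\mathbb R^n\to\mathbb R^m$ are of class $C^2$, and $1\le m<n$. All
norms are Euclidean. Take $w\in\mathbb R^m$ and increasing functions $\phi,\eta,\beta$ vanishing at zero, and put
\begin{equation}\label{General}
  F_\lambda(x,\varepsilon)=f(x)+\frac1{\eta(\varepsilon)}\,\phi\big(\|h(x)-\eta(\varepsilon)w\|^2\big)
  +\lambda\beta(\varepsilon),\qquad\varepsilon>0 .
\end{equation}
Set $F_\lambda(x,0)=f(x)$ for feasible $x$, and $F_\lambda(x,0)=+\infty$ otherwise. The \emph{standard class}, studied
in \cite{HuyerNeumaier,WangMaZhou,DolgopolikII}, corresponds to linear $\eta$. Weights of the form $\varepsilon^{-a}$
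appear in \cite{LiYu,LinLoxton,DolgopolikI}. Our main examples are the functions
\begin{equation}\label{Power}
  F_{\lambda,p}(x,\varepsilon)=f(x)+\varepsilon^{-p}\|h(x)-\varepsilon^pw\|^2+\lambda\varepsilon^p,\qquad p\ge1 .
\end{equation}
They differ from the \emph{basic function} $F_{\lambda,1}$ only by a change of variable, so the theory of exactness
does not distinguish between them.

The usual argument in favour of \eqref{General} is that it is smooth for $\varepsilon>0$, and hence can be minimized by
ordinary smooth algorithms. On the other hand, for $w=0$ one has
$\inf_\varepsilon F_{\lambda,1}(x,\varepsilon)=f(x)+2\sqrt\lambda\|h(x)\|$, and Dolgopolik \cite{DolgopolikII} used this
identity to reduce the exactness of the basic function to that of the nonsmooth penalty function. His reduction
suggests a question. Does $F_\lambda$ also inherit the algorithmic defects of the nonsmooth function, and if so, for
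which $\phi,\eta,\beta,w$? The convergence results known to us, for example \cite{WangMaZhou,LinLoxton} and, for a
related augmented Lagrangian, \cite{Romero}, concern outer iterations in which solutions or stationary points of the
subproblems are taken as given. We have found no analysis of a descent method that runs on \eqref{General} in the pair
$(x,\varepsilon)$ with $\lambda$ fixed.

This article answers the question near a nondegenerate solution. Under mild regularity assumptions, and for every
$\lambda$ above the exact penalty parameter, steepest descent is locally convergent if and only if
\begin{equation}\label{Osgood}
  \int_0^1\frac{d\varepsilon}{\beta'(\varepsilon)}=\infty
\end{equation}
(Theorem~\ref{Thm_Criterion}). This is Osgood's condition that the solutions of $\dot\varepsilon=-\beta'(\varepsilon)$
do not reach zero in finite time. In the standard class exactness generally requires $\beta'(+0)>0$, which is
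incompatible with \eqref{Osgood}. The function $F_{\lambda,p}$ satisfies \eqref{Osgood} exactly when $p\ge2$, and for
$p<2$ its gradient flow misses the solution from almost every starting point (Theorem~\ref{Thm_Flow}). For Newton's
method the threshold is $p=1$ instead (Theorems~\ref{Thm_Basic} and~\ref{Thm_Newton}).

Two earlier lines of work are close to ours. First, steepest descent has long been known to fail on nonsmooth functions
\cite{Wolfe}. Asl and Overton \cite{AslOverton} proved this for Armijo--Wolfe steps on $a|x_1|+x_2+\dots+x_n$ with large
$a$. The summation argument in Theorem~\ref{Thm_Basic} is of the same kind as theirs, and as the finite length arguments
of \cite{AbsilMahonyAndrews}. In this simple form it needs a positive lower bound on the norm of the gradient, which is
lost when $\beta'(+0)=0$. Second, smoothing methods with a \emph{prescribed} schedule are known to require that the
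smoothing parameter decrease slowly enough; see \cite{Toyoda,Tao}. Tao \cite{Tao} also writes this parameter as a power
of a new variable inside a Lyapunov function. In our setting there is no schedule: $\varepsilon$ is driven by the method
itself, and need not be monotone.

Section~\ref{Sec_Basic} treats the basic function. Section~\ref{Sec_Nonlinear} deals with nonlinear $\phi$, $\eta$ and
$\beta$, and considers in turn steepest descent, the gradient flow and Newton's method.

\section{Descent methods for the basic penalty function}
\label{Sec_Basic}

Let $J(x)$ be the Jacobian of $h$. Throughout, $x^*$ is a \emph{nondegenerate} local solution of $(\mathcal P)$. This
means that $h(x^*)=0$, the matrix $J_*=J(x^*)$ has rank $m$, and for some $\mu^*$ the Lagrangian
$L(x)=f(x)+\langle\mu^*,h(x)\rangle$ satisfies $\nabla L(x^*)=0$, with $W_*=\nabla^2L(x^*)$ positive definite on
$\ker J_*$. The letters $C$ and $\delta$ stand for positive constants that may change from line to line. We use two
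classical consequences of nondegeneracy \cite{Bertsekas}.
\begin{itemize}
\item[(S1)] The matrix $W_*+CJ_*^TJ_*$ is positive definite for large $C$. Hence
$L(x)+C\|h(x)\|^2\ge f(x^*)+\delta\|x-x^*\|^2$ near $x^*$.
\item[(S2)] The matrix $\left(\begin{smallmatrix}W_*&J_*^T\\J_*&0\end{smallmatrix}\right)$ is invertible, and $x^*$ is
an isolated KKT point.
\end{itemize}
Write $z=(x,\varepsilon)$, $z^*=(x^*,0)$, $f^*=f(x^*)$, and
$$
  q^*=\tfrac14\|\mu^*\|^2+\langle\mu^*,w\rangle,\qquad q^*_+=\max\{q^*,0\}.
$$
As in \cite{DolgopolikII}, the function $F_\lambda$ is called \emph{exact} at $x^*$ if $z^*$ is its local minimizer for
some $\lambda\ge0$. The infimum $\lambda^*(x^*)$ of such $\lambda$ is the \emph{exact penalty parameter}. For the
functions \eqref{Power} it equals $q^*_+$ (see Lemma~\ref{Lem_Local} below). Let $D$ be the open set of points with
$\varepsilon>0$ at which $F_\lambda$ is finite. For $z_k=(x_k,\varepsilon_k)\in D$ put $g_k=\nabla F_\lambda(z_k)$.

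\begin{definition}
Fix $c\in(0,1)$. A sequence $z_{k+1}=z_k+t_ks_k$ in $D$ is an \emph{Armijo sequence} if $t_k>0$,
$\langle g_k,s_k\rangle\le0$, and
\begin{equation}\label{Armijo}
  F_\lambda(z_{k+1})\le F_\lambda(z_k)+c\,t_k\langle g_k,s_k\rangle\qquad\forall k .
\end{equation}
It is a \emph{gradient sequence} if, in addition, $s_k=-g_k$.
\end{definition}

\begin{definition}
Fix $\bar t>0$ and $\gamma,\nu\in(0,1)$. \emph{Steepest descent} generates the gradient sequence in which $t_k$ is the
largest of the numbers $\bar t,\bar t\gamma,\bar t\gamma^2,\dots$ such that $z_{k+1}\in D$,
$\varepsilon_{k+1}\ge\nu\varepsilon_k$, and \eqref{Armijo} holds.
\end{definition}

All our penalty functions are of class $C^2$ on $D$. Therefore the steps of steepest descent are bounded away from zero
whenever the iterates stay in a compact subset of $D$.

\begin{remark}\label{Rem_Above}
We shall often assume that an Armijo sequence satisfies
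\begin{equation}\label{Above}
  F_\lambda(z_k)\ge f^*\qquad\forall k .
\end{equation}
This is automatic in the globally exact case, when $z^*$ is a global minimizer of $F_\lambda$. It also holds whenever
$x^*$ is a cluster point of $\{x_k\}$, because $F_\lambda(z_k)$ is nonincreasing and $F_\lambda(z_k)\ge f(x_k)$. So
\eqref{Above} may be assumed in any proof that $x^*$ is not a cluster point.
\end{remark}

Let us compute the derivatives of \eqref{Power}. Expanding the square shows that $w$ can be removed by replacing $f$,
$\lambda$, $\mu^*$ with $f-2\langle w,h\rangle$, $\lambda+\|w\|^2$, $\mu^*+2w$. In calculations with $F_{\lambda,p}$ we
therefore take $w=0$. Put
$$
  \eta=\varepsilon^p,\qquad u=h(x)/\eta,\qquad u^*=w+\mu^*/2,\qquad\rho=1-1/p .
$$
The replacement does not change $u^*$, and it turns the condition $\lambda>q^*$ into $\lambda>\|u^*\|^2$. With $J=J(x)$
we have
\begin{equation}\label{Gradient}
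  \nabla_xF_{\lambda,p}=\nabla f(x)+2J^Tu,\qquad
  \partial_\varepsilon F_{\lambda,p}=p\varepsilon^{p-1}(\lambda-\|u\|^2).
\end{equation}
For a direction $s=(d,e)$ put $\alpha=pe/\varepsilon$ and $v=Jd/\eta-\alpha u$. These are the derivatives of $\log\eta$
and of $u$ along $s$. Differentiating once more, we get
\begin{equation}\label{Hessian}
  \langle\nabla^2F_{\lambda,p}\,s,s\rangle=\langle Wd,d\rangle+2\eta\|v\|^2+\rho\eta(\lambda-\|u\|^2)\alpha^2,
\end{equation}
where $W=\nabla^2f(x)+2\sum_iu_i\nabla^2h_i(x)$. By polarization, Newton's equation
$\nabla^2F_{\lambda,p}\,s=-\nabla F_{\lambda,p}$ is equivalent to the system
\begin{equation}\label{Newton}
\begin{gathered}
  Wd+\nabla L(x)+2J^T(u+v-u^*)=0,\qquad Jd=\eta(v+\alpha u),\\
  (\lambda-\|u\|^2)(1+\rho\alpha)=2\langle u,v\rangle .
\end{gathered}
\end{equation}

The first theorem shows that both first and second order methods fail on the basic function.

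\begin{theorem}\label{Thm_Basic}
Let $\lambda>q^*_+$. Consider Armijo sequences for $F_{\lambda,1}$ of one of the following types:
\begin{itemize}
\item[(a)] $-\langle g_k,s_k\rangle\ge\vartheta\|g_k\|\|s_k\|$ for all $k$, where $\vartheta>0$ is fixed;
\item[(b)] $\nabla^2F_{\lambda,1}(z_k)s_k=-g_k$ for all $k$, where $h$ is affine and $\nabla^2f(x^*)$ is positive
definite.
\end{itemize}
There exist $r,\delta>0$ such that $x^*$ is not a cluster point of $\{x_k\}$ whenever
\begin{equation}\label{BadStart}
  0<\|x_0-x^*\|<r,\qquad F_{\lambda,1}(z_0)-f^*<\delta\|x_0-x^*\| .
\end{equation}
\end{theorem}

\begin{proof}
We claim that for some $r,\delta>0$
\begin{equation}\label{Sharp}
  F_{\lambda,1}(z_k)-F_{\lambda,1}(z_{k+1})\ge2\delta\|x_{k+1}-x_k\|\qquad\text{if }\|x_k-x^*\|<2r .
\end{equation}
In case (a) it suffices to show that $\|\nabla F_{\lambda,1}(x,\varepsilon)\|$ is bounded away from zero for $x$ near
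$x^*$ and all $\varepsilon>0$. Otherwise the gradient tends to zero along a sequence with $x\to x^*$. Then
\eqref{Gradient} gives $u\to u^*$ and $\|u\|^2\to\lambda$, which contradicts $\lambda>\|u^*\|^2$.

In case (b) we have $\rho=0$, so the last equation in \eqref{Newton} says that $\|u+v\|^2=\lambda+\|v\|^2$. Hence
$\|u+v-u^*\|\ge\sqrt\lambda-\|u^*\|>0$. Here $W=\nabla^2f(x)$, the matrix $J^T$ is injective, and $\nabla L(x^*)=0$.
The first equation in \eqref{Newton} therefore shows that $\|d\|$ is bounded away from zero for $x$ near $x^*$. By
\eqref{Hessian}, $-\langle g_k,s_k\rangle\ge\langle Wd,d\rangle\ge\delta\|d\|$, and \eqref{Sharp} follows from
\eqref{Armijo}.

Now assume \eqref{Above} and \eqref{BadStart}. Summing \eqref{Sharp}, we find by induction that
$\|x_k-x_0\|<\frac12\|x_0-x^*\|$ for all $k$. Remark~\ref{Rem_Above} completes the proof.
\end{proof}

On the feasible set, $f(x)-f^*=L(x)-f^*=O(\|x-x^*\|^2)$. So the open set \eqref{BadStart} contains $(x,\varepsilon)$ for
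every feasible $x\ne x^*$ near $x^*$ and all sufficiently small $\varepsilon$. The failure is not confined to such
starting points.

\begin{example}\label{Ex_Quadratic}
Let $x=(y,y')\in\mathbb R^2$, $f(x)=\frac14y^2+\frac12(y')^2$, $h(x)=y'-1$ and $w=0$. Then $x^*=(0,1)$ and $q^*=1/4$.
Take $\lambda>1/4$ and any gradient sequence for $F_{\lambda,1}$ with $t_k\le1$. We have $y_{k+1}=(1-t_k/2)y_k$. If
$x_k\to x^*$, then $\|g_k\|$ is eventually bounded away from zero, and \eqref{Armijo} gives $\sum t_k<\infty$. Then
$\prod(1-t_k/2)>0$, which forces $y_0=0$. Thus no starting point with $y_0\ne0$ leads to convergence to $x^*$, however
large $\varepsilon_0$ is.
\end{example}

\section{Nonlinear transformations of the penalty function}
\label{Sec_Nonlinear}

We turn to the function \eqref{General}, under the following assumptions.
\begin{itemize}
\item[(A1)] For some $A\in(0,\infty]$ the function $\phi$ is of class $C^2$ on $[0,A)$, with $\phi(0)=0$, $\phi'>0$,
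$\phi'(0)=1$, and $\phi(t)\to\infty$ as $t\uparrow A$. We set $\phi=+\infty$ on $[A,\infty)$.
\item[(A2)] The functions $\eta,\beta$ are continuous on $[0,\infty)$ and vanish at zero. On $(0,\infty)$ they are of
class $C^2$ with positive derivatives, and $\beta'$ is monotone. The limit
$\ell=\lim_{\varepsilon\downarrow0}\eta'(\varepsilon)/\beta'(\varepsilon)\in[0,\infty]$ exists.
\end{itemize}
The condition $\phi'(0)=1$ is only a normalization: one can divide $\phi$ and $\eta$ by $\phi'(0)$, and multiply $w$ by
it.

\subsection{Steepest descent}

For $z\in D$ put $R=h(x)-\eta(\varepsilon)w$ and $\mu=2\phi'(\|R\|^2)R/\eta(\varepsilon)$. Direct differentiation gives
\begin{equation}\label{GeneralGradient}
\begin{gathered}
  \nabla_xF_\lambda=\nabla f(x)+J(x)^T\mu,\qquad
  \partial_\varepsilon F_\lambda=\lambda\beta'(\varepsilon)-\eta'(\varepsilon)\,q,\\
  q=\tfrac14\psi(\|R\|^2)\|\mu\|^2+\langle\mu,w\rangle .
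\end{gathered}
\end{equation}
Here $\psi(t)=\phi(t)/(t\phi'(t)^2)$, with $\psi(0)=1$, is continuous and positive on $[0,A)$.

We begin with two local estimates. The statements about exactness in the next lemma are versions, for nondegenerate
solutions, of results in \cite{DolgopolikI,DolgopolikII}. They show that the estimates hold for \emph{every} $\lambda$
above the exact penalty parameter.

\begin{lemma}\label{Lem_Local}
If $\ell=\infty$ and $q^*>0$, then $F_\lambda$ is not exact at $x^*$. If $\ell<\infty$, then it is exact at $x^*$ and
$\lambda^*(x^*)=\ell q^*_+$. In the latter case, for each $\lambda>\ell q^*_+$ there exist $r_0,\delta,C>0$ such that
\begin{align}
  F_\lambda(z)&\ge f^*+\delta\big(\|x-x^*\|^2+\beta(\varepsilon)\big),\label{Growth}\\
  \partial_\varepsilon F_\lambda(z)&\ge\beta'(\varepsilon)\big(\delta-C\|\nabla_xF_\lambda(z)\|^2\big)\label{Drift}
\end{align}
for all $z\in D$ with $\|z-z^*\|<r_0$.
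\end{lemma}

\begin{proof}
Below, $o(1)$ refers to $z\to z^*$. Note that $R\to0$, and that $\eta/\beta\to\ell$ by l'H\^opital's rule. Substituting
$f=L-\langle\mu^*,h\rangle$ and $h=R+\eta w$, and using (S1), we get
\begin{align*}
  F_\lambda(z)-f^*-\delta\|x-x^*\|^2
  &\ge(1-o(1))\frac{\|R\|^2}{\eta}-\langle\mu^*,R+\eta w\rangle-o(1)\eta+\lambda\beta\\
  &\ge\lambda\beta-(q^*+o(1))\eta .
\end{align*}
This proves \eqref{Growth}, and hence exactness, for $\lambda>\ell q^*_+$.

Since $J_*$ is surjective, for small $\varepsilon$ there is a point $x=x^*+O(\eta)$ with $h(x)=\eta(w+\mu^*/2)$. At this
point $F_\lambda(z)-f^*=\lambda\beta-(q^*+o(1))\eta$. This is negative for small $\varepsilon$ if $q^*>0$ and
$\lambda<\ell q^*$. The remaining statements about exactness follow.

Finally, $J(x)^T(\mu-\mu^*)=\nabla_xF_\lambda-\nabla L(x)$, so that $\|\mu-\mu^*\|\le C\|\nabla_xF_\lambda\|+o(1)$.
Choose $\kappa>0$ with $(\ell+\kappa)(q^*_++\kappa)<\lambda$. Since $\psi(\|R\|^2)\to1$, Young's inequality gives
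$q\le q^*_++\kappa+C\|\nabla_xF_\lambda\|^2$ near $z^*$. Also $\eta'/\beta'\le\ell+\kappa$ there. Now \eqref{Drift}
follows from \eqref{GeneralGradient}.
\end{proof}

The function $F_\lambda$ is unbounded in every neighbourhood of $z^*$. We therefore regard a starting point as close to
$z^*$ if it belongs, for a small $r$, to the set
$$
  N_r=\{z\in D\mid\|z-z^*\|<r,\ F_\lambda(z)<f^*+r\}.
$$
The next theorem shows that if \eqref{Osgood} fails, then the sum of all steps of a gradient sequence is small.

\begin{theorem}\label{Thm_Finite}
Let $\ell<\infty$ and $\lambda>\lambda^*(x^*)$, and let
$\Theta(\varepsilon)=\int_0^\varepsilon d\sigma/\beta'(\sigma)$ be finite. There exist $r,C>0$ with the following
property. For every gradient sequence that starts in $N_r$ and satisfies \eqref{Above},
\begin{equation}\label{Budget}
  \sum_kt_k\le C\big(\Theta(\varepsilon_0)+\Delta\big),\qquad
  \sum_k\|z_{k+1}-z_k\|\le C\sqrt{\Delta\big(\Theta(\varepsilon_0)+\Delta\big)},
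\end{equation}
where $\Delta=F_\lambda(z_0)-f^*$.
\end{theorem}

\begin{proof}
By \eqref{Armijo} and \eqref{Above},
\begin{equation}\label{Energy}
  \sum_kt_k\|g_k\|^2\le\Delta/c .
\end{equation}
Suppose that $\|z_k-z^*\|<r_0$ for all $k\le K$. We prove \eqref{Budget} for the sums over $k\le K$, with $C$
independent of $K$ and $r$.

If $\beta'$ is nonincreasing, then $\beta'(\varepsilon_k)\ge\beta'(r_0)$, and \eqref{Drift} bounds $\|g_k\|$ away from
zero. The first estimate then follows from \eqref{Energy}.

If $\beta'$ is nondecreasing, then $\Theta$ is concave on $(0,\infty)$. Hence, for a step of any length, \eqref{Drift}
gives
$$
  \Theta(\varepsilon_{k+1})
  \le\Theta(\varepsilon_k)-t_k\frac{\partial_\varepsilon F_\lambda(z_k)}{\beta'(\varepsilon_k)}
  \le\Theta(\varepsilon_k)-\delta t_k+Ct_k\|g_k\|^2 .
$$
Summing, and using $\Theta\ge0$ and \eqref{Energy}, we again obtain the first estimate.

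The second estimate follows from the first one, \eqref{Energy} and the Cauchy--Schwarz inequality. It yields
$\|z_{K+1}-z^*\|\le r+C\sqrt{r(\Theta(r)+r)}$, which is less than $r_0$ for small $r$. Induction on $K$ finishes the
proof.
\end{proof}

\begin{corollary}\label{Cor_Failure}
Under the assumptions of Theorem~\ref{Thm_Finite} there is an open set $\Gamma\subset D$ with the following properties.
\begin{itemize}
\item[(i)] For every feasible $x\ne x^*$ near $x^*$, the set $\Gamma$ contains $(x,\varepsilon)$ for all sufficiently
small $\varepsilon>0$. It meets every set $N_r$.
\item[(ii)] If a gradient sequence starts in $\Gamma$, then $x^*$ is not a cluster point of $\{x_k\}$.
\item[(iii)] If steepest descent starts in $\Gamma$ and \eqref{Above} holds, then $z_k\to(\bar x,0)$, where $\bar x$ is
feasible and is not a KKT point.
\end{itemize}
\end{corollary}

\begin{proof}
Choose $K$ with $L(x)-f^*<K\|x-x^*\|^2$ for $0<\|x-x^*\|\le1$. For a small $r_1>0$ put
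$$
  \Gamma=\{z\in D\mid x\ne x^*,\ \|z-z^*\|<r_1,\ F_\lambda(z)-f^*<K\|x-x^*\|^2\}.
$$
For feasible $x$ we have $F_\lambda(x,\varepsilon)\to L(x)$ as $\varepsilon\downarrow0$, which gives (i).

Let $z_0\in\Gamma$ and assume \eqref{Above}. If $r_1$ is small, then Theorem~\ref{Thm_Finite} applies, and
$$
  \sum_k\|z_{k+1}-z_k\|\le C\sqrt{K(\Theta(r_1)+Kr_1^2)}\;\|x_0-x^*\|\le\tfrac12\|x_0-x^*\| .
$$
Thus $z_k\to(\bar x,\bar\varepsilon)$ with $0<\|\bar x-x^*\|<2r_1$. Together with Remark~\ref{Rem_Above} this proves
(ii). By (S2), $\bar x$ is not a KKT point.

For steepest descent, $\bar\varepsilon>0$ would imply $\inf t_k>0$, contrary to \eqref{Budget}. So $\bar\varepsilon=0$.
Finally,
\begin{equation}\label{Residual}
  \phi(\|R_k\|^2)\le\eta(\varepsilon_k)\big(F_\lambda(z_0)-f(x_k)\big),
\end{equation}
where $R_k$ is the value of $R$ at $z_k$. Hence $h(\bar x)=0$.
\end{proof}

Under condition \eqref{Osgood} steepest descent behaves as it does on a smooth function. The following result is global
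and makes no use of the point $x^*$.

\begin{theorem}\label{Thm_Infinite}
Let $\ell<\infty$ and $\lambda>0$, and let \eqref{Osgood} hold. Suppose that steepest descent generates a bounded
sequence. Then every cluster point $\bar z=(\bar x,\bar\varepsilon)$ is the limit of a subsequence along which
$g_k\to0$. If $\bar\varepsilon>0$, then $\bar z$ is a stationary point of $F_\lambda$ in $D$. If $\bar\varepsilon=0$,
then $\bar x$ is feasible, and it is a KKT point provided $J(\bar x)$ has rank $m$.
\end{theorem}

\begin{proof}
We first show that $\sum t_k=\infty$. By \eqref{Residual}, the numbers $\|R_k\|^2$ lie in a compact subset of $[0,A)$.
So $\psi(\|R_k\|^2)$ is bounded away from zero, and the quantity $q$ in \eqref{GeneralGradient} is bounded below along
the sequence. The ratio $\eta'/\beta'$ is bounded on bounded intervals, since $\ell<\infty$. Therefore
\begin{equation}\label{SlowDecay}
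  \varepsilon_k-\varepsilon_{k+1}\le Ct_k\beta'(\varepsilon_k).
\end{equation}
Condition \eqref{Osgood} forces the monotone function $\beta'$ to be nondecreasing. Put
$\Psi(\varepsilon)=\int_\varepsilon^1d\sigma/\beta'(\sigma/\nu)$. This function is decreasing, and it tends to $+\infty$
as $\varepsilon\downarrow0$. If $\varepsilon_{k+1}<\varepsilon_k$, then the bound $\varepsilon_{k+1}\ge\nu\varepsilon_k$
gives
$$
  \Psi(\varepsilon_{k+1})-\Psi(\varepsilon_k)\le\frac{\varepsilon_k-\varepsilon_{k+1}}{\beta'(\varepsilon_k)}\le Ct_k .
$$
Otherwise the left-hand side is nonpositive. So if $\sum t_k$ were finite, the numbers $\varepsilon_k$ would be bounded
away from zero. The iterates would then lie in a compact subset of $D$, giving $\inf t_k>0$, a contradiction.

Next, $F_\lambda(z_k)\ge f(x_k)$ is bounded below, so $\sum t_k\|g_k\|^2<\infty$. Suppose that the first assertion fails
for $\bar z$. Then there exist $\varrho,\delta>0$ and $k_0$ such that $\|g_k\|\ge\delta$ on the set
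$I=\{k\ge k_0\mid\|z_k-\bar z\|<2\varrho\}$. Both $\sum_{k\in I}t_k$ and $\sum_{k\in I}\|z_{k+1}-z_k\|$ are then finite.
Choose $k_1\in I$ such that $\|z_{k_1}-\bar z\|<\varrho$ and the tail of the second series from $k_1$ on is less than
$\varrho$. By induction, $I$ contains every $k\ge k_1$. This contradicts $\sum t_k=\infty$.

The other assertions follow by passing to the limit in \eqref{GeneralGradient} and \eqref{Residual}. Indeed, if
$J(\bar x)$ has rank $m$, then the vectors $\mu$ converge along the subsequence.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{Thm_Criterion}
Let $\ell<\infty$ and $\lambda>\lambda^*(x^*)$, and let $z^*$ be a global minimizer of $F_\lambda$. The following
statements are equivalent:
\begin{itemize}
\item[(i)] for some $r>0$, steepest descent converges to $z^*$ from every point of $N_r$;
\item[(ii)] $\int_0^1d\varepsilon/\beta'(\varepsilon)=\infty$.
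\end{itemize}
\end{theorem}

\begin{proof}
If (ii) fails, then so does (i), by Corollary~\ref{Cor_Failure}. Assume (ii). Decrease $r_0$ so that, for
$\|x-x^*\|<r_0$, the matrix $J(x)$ has rank $m$ and $x^*$ is the only KKT point. Let $r<r_0$ be small. By
\eqref{Growth}, every $z\in D$ with $\|z-z^*\|<r_0$ and $F_\lambda(z)<f^*+r$ satisfies $\|z-z^*\|<r_0/2$. For
$z_0\in N_r$, inequality \eqref{Energy} gives $\|z_{k+1}-z_k\|^2\le\bar tr/c<r_0^2/4$. Hence, by induction,
$\|z_k-z^*\|<r_0/2$ for all $k$.

By \eqref{Drift}, $F_\lambda$ has no stationary points in $D$ within distance $r_0$ of $z^*$.
Theorem~\ref{Thm_Infinite} now shows that $z^*$ is the only cluster point.
\end{proof}

\begin{remark}
Let $q^*>0$, which is the case if $w=0$ and $\nabla f(x^*)\ne0$. By Lemma~\ref{Lem_Local}, a function of the standard
class satisfying (A1) and (A2) is exact at $x^*$ if and only if $\beta'(+0)>0$. Then \eqref{Osgood} fails. Thus
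Corollary~\ref{Cor_Failure} applies to \emph{every} such exact function, and no choice of $\phi$, $\beta$,
$\lambda>\lambda^*(x^*)$ or $c$ avoids it.

For $\eta(\varepsilon)=\varepsilon^a$ and $\beta(\varepsilon)=\varepsilon^b$, exactness means $b\le a$, while
\eqref{Osgood} means $b\ge2$. So both hold precisely when $2\le b\le a$. The test also separates functions that differ
by less than a power. If $\beta'(\varepsilon)=\varepsilon|\log\varepsilon|^\theta$ near zero, then \eqref{Osgood} holds
if and only if $\theta\le1$.
\end{remark}

For convex problems, including the one in Example~\ref{Ex_Quadratic}, the criterion is global.

\begin{corollary}
Let $f$ be strongly convex, $h$ affine, and $\lambda>q^*_+$. Steepest descent for $F_{\lambda,p}$ converges to $z^*$
from every point of $D$ if and only if $p\ge2$.
\end{corollary}

\begin{proof}
For $p<2$ apply Corollary~\ref{Cor_Failure}. Let $p\ge2$. The sublevel sets of $F_{\lambda,p}$ are bounded. A stationary
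point of $F_{\lambda,p}$ in $D$ would give a stationary point $\bar z\in D$ of the convex function $F_{\lambda,1}$. Then
$F_{\lambda,1}\le f^*$ on the segment $[z^*,\bar z]$, contrary to \eqref{Growth}. Since $x^*$ is the only KKT point,
Theorem~\ref{Thm_Infinite} gives the result.
\end{proof}

\subsection{The gradient flow}

Corollary~\ref{Cor_Failure} provides an open set of bad starting points. In continuous time almost every starting point
is bad.

\begin{theorem}\label{Thm_Flow}
Let $1\le p<2$ and $\lambda>q^*_+$. Let $S$ be the set of points $z(0)\in D$ for which the maximal solution of
$\dot z=-\nabla F_{\lambda,p}(z)$ tends to $z^*$. Then $S$ has Hausdorff dimension at most $m+1$. In particular, it has
Lebesgue measure zero in $\mathbb R^{n+1}$.
\end{theorem}

\begin{proof}
Put $\zeta=p\varepsilon^{p-1}$ and $\omega=\lambda-\|u\|^2$. The equations of the flow are
\begin{equation}\label{Flow}
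  \dot x=-\nabla f(x)-2J(x)^Tu,\qquad\dot\varepsilon=-\zeta\omega,\qquad h(x)=\eta u .
\end{equation}

\emph{Step 1: one trajectory.} Let $z(t)\to z^*$ as $t\uparrow T$. By \eqref{Drift},
$\frac d{dt}(\Theta(\varepsilon)+CF_{\lambda,p})\le-\delta$ for $t$ close to $T$. Hence $T<\infty$. Differentiating
$h(x)=\eta u$ gives
$$
  \eta\dot u=-J\nabla L(x)-2JJ^T(u-u^*)+\zeta^2\omega u .
$$
Near $z^*$ this implies $\langle u,\dot u\rangle<0$ whenever $\|u\|$ is large, so $u(t)$ is bounded.

If $p>1$, then $\zeta\to0$, and therefore $\eta\frac d{dt}\|u-u^*\|^2\le-\delta\|u-u^*\|^2+o(1)$ as $t\uparrow T$. Since
$\dot\eta$ is bounded, $\eta\le C(T-t)$ and $\int^Tdt/\eta=\infty$. It follows that $u(t)\to u^*$. In particular, for
$p>1$ we eventually have $\|u(t)\|\le\sqrt\lambda$.

We extend the trajectory to $t\ge T$ by setting $z=z^*$, $u=u^*$ and $\zeta=0$. Equations \eqref{Flow} remain valid for
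$t>T$.

\emph{Step 2: two trajectories.} If $p>1$, put $M=\sqrt\lambda$. If $p=1$, let $M\ge\sqrt\lambda$ be any integer. Let
$S(M,r)$ consist of those points of $S$ whose trajectories satisfy $T\le r$, $\|z(t)-z^*\|\le r$ and $\|u(t)\|\le M$ for
all $t\ge0$. The constants below depend on $M$, but not on the small number $r$.

Take two such trajectories $z_1,z_2$ and put $\xi=x_1-x_2$. Their velocities are bounded, and
$J(x_i)\xi=\eta_1u_1-\eta_2u_2+O(\|\xi\|^2)$ for $i=1,2$. Using \eqref{Flow} and the identity
$$
  2\langle u_1-u_2,\eta_1u_1-\eta_2u_2\rangle=(\eta_1+\eta_2)\|u_1-u_2\|^2+(\eta_1-\eta_2)(\omega_2-\omega_1),
$$
we obtain, for almost all $t$,
\begin{align*}
  -\tfrac12\tfrac d{dt}\|z_1-z_2\|^2\ge-C\|\xi\|^2
  &+\omega_1\big[\eta_2-\eta_1-\zeta_1(\varepsilon_2-\varepsilon_1)\big]\\
  &+\omega_2\big[\eta_1-\eta_2-\zeta_2(\varepsilon_1-\varepsilon_2)\big].
\end{align*}
Both brackets are nonnegative, because $\zeta_i$ is a subgradient of $\varepsilon^p$ on $[0,\infty)$ at
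$\varepsilon_i$. The factor $\omega_i$ can be negative only if $p=1$ and $z_i\ne z^*$, and then its bracket vanishes.
Gronwall's inequality gives
\begin{equation}\label{Gronwall}
  \|z_1(t)-z_2(t)\|\le e^{Ct}\|z_1(0)-z_2(0)\| .
\end{equation}

\emph{Step 3: the tangential component.} Let $P(x)$ be the orthogonal projector onto $\ker J(x)$. It is of class $C^1$
near $x^*$, and $P(x_i)\dot x_i=-P(x_i)\nabla f(x_i)$. Hence
$$
  \tfrac d{dt}\big[P(x_1)\xi\big]=\big(\tfrac d{dt}P(x_1)\big)\xi+\big[P(x_1)\dot x_1-P(x_2)\dot x_2\big]
  +\big(P(x_2)-P(x_1)\big)\dot x_2=O(\|\xi\|).
$$
We integrate over $[0,r]$, using $\xi(r)=0$ and \eqref{Gronwall}. Since $\|P(x_1(0))-P(x^*)\|\le Cr$, this yields
$$
  \|P(x^*)\xi(0)\|\le Cr\,\|z_1(0)-z_2(0)\| .
$$
Fix $r=r_M$ with $Cr\le1/2$. Then the orthogonal projection onto $(\ker J_*)^\perp\times\mathbb R$ is injective on
$S(M,r_M)$ and has a Lipschitz inverse. So $S(M,r_M)$ has dimension at most $m+1$.

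By Step 1, every trajectory starting in $S$ lies in one of the sets $S(M,r_M)$ at some rational time $t<T$. The time-$t$
maps of the flow are $C^1$ diffeomorphisms between open subsets of $D$. Thus $S$ is covered by countably many sets of
dimension at most $m+1$.
\end{proof}

\subsection{Newton's method}

For $p>2$, inequality \eqref{SlowDecay} shows that steepest descent cannot drive $\varepsilon_k$ to zero at a linear
rate. Newton's method can. The relevant difference from the case $p=1$ is the last term in \eqref{Hessian}, which keeps
the system \eqref{Newton} nonsingular in the limit $\eta=0$.

\begin{theorem}\label{Thm_Newton}
Let $p>1$ and $\lambda>q^*_+$. There exist $M,r,\tau_0>0$ with the following property. Put
$V(z)=\|x-x^*\|+M\varepsilon^p$ and
$$
  \mathcal U=\{z\in D\mid V(z)<r,\ \|\varepsilon^{-p}h(x)-u^*\|<r\}.
$$
For any $z_0\in\mathcal U$ and $\tau\in(0,\tau_0]$, the iteration $z_{k+1}=z_k+t_ks_k$ with
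$$
  s_k=(d_k,e_k)=-\nabla^2F_{\lambda,p}(z_k)^{-1}g_k,\qquad
  t_k=\frac{\tau}{\max\{1,\varepsilon_k^{-p}\|d_k\|^2\}}
$$
is well defined, is an Armijo sequence, and converges to $z^*$. If $p>2$, then for all large $k$ one has $t_k=\tau$ and
$V(z_{k+1})\le(1-\tau/2)V(z_k)$.
\end{theorem}

\begin{proof}
Fix $\kappa\in(0,1/2)$. If $p>2$, then $1/\rho<2$, and we also require $1/\rho+3\kappa<2$. We shall choose $M\ge1$, then
a small $r$, and then a small $\tau_0$. The constants below do not depend on these choices, and $o(1)$ denotes a
quantity that tends to zero with $r$, uniformly on $\mathcal U$.

\emph{Step 1: the direction.} On $\mathcal U$ we have $W=W_*+o(1)$. By (S1),
$\langle Wd,d\rangle\ge\delta\|d\|^2-C\|Jd\|^2$, while $\|Jd\|^2\le C\eta^2(\|v\|^2+\alpha^2)$. So \eqref{Hessian} gives
\begin{equation}\label{Coercive}
  \langle\nabla^2F_{\lambda,p}\,s,s\rangle\ge\delta\big(\|d\|^2+\eta\|v\|^2+\eta\alpha^2\big)\qquad\forall s,
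\end{equation}
and the Newton direction exists.

Regard \eqref{Newton} as a linear system for $(d,v,\alpha)$ whose coefficients depend continuously on $(x,u,\eta)$. By
(S2), at $(x^*,u^*,0)$ it has the unique solution $(0,0,-1/\rho)$. Hence the Newton direction satisfies $v=o(1)$ and
$\alpha=-1/\rho+o(1)$. With $\xi=x-x^*$, the first two equations in \eqref{Newton} give
\begin{align*}
  W(d+\xi)+2J^T(u+v-u^*)&=W\xi-\nabla L(x)=o(1)\|\xi\|,\\
  J(d+\xi)&=\eta(v+\alpha u+u)+J\xi-h(x)=O(\eta)+o(1)\|\xi\| .
\end{align*}
Using (S2) again, we find a constant $C_1$ such that, for small $r$,
\begin{equation}\label{Direction}
  \|d+\xi\|+\|u+v-u^*\|\le C_1\eta+\kappa\|\xi\| .
\end{equation}
Put $M=\max\{1,2C_1,(p-1)C_1\}$. The right-hand side of \eqref{Direction} is then at most $V(z)/2$. In particular,
$\|d\|\le2V(z)$.

\emph{Step 2: the step.} Let $0<t\le\tau$ and $t\|d\|^2\le\tau\eta$. A subscript $t$ marks quantities evaluated at
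$z+ts$. We have $\eta_t=\eta(1+t\alpha/p)^p=\eta(1+t\alpha+O(t^2))$. So, for small $r$ and $\tau_0$, we get
$\varepsilon_t>0$ and
\begin{equation}\label{EtaStep}
  1-(1/\rho+\kappa)t\le\eta_t/\eta\le1-(1/\rho-\kappa)t .
\end{equation}
Since $C_1\le M/(p-1)=M(1/\rho-1)$, estimates \eqref{Direction} and \eqref{EtaStep} yield
\begin{equation}\label{VStep}
  V(z+ts)\le(1-t+\kappa t)\|\xi\|+C_1t\eta+M\eta_t\le\big(1-(1-\kappa)t\big)V(z).
\end{equation}
Moreover, $h(x+td)=\eta\big((1+t\alpha)u+tv\big)+O(t^2\|d\|^2)$, whence $u_t=u+tv+O(\tau t)$. Therefore
$$
  \|u_t-u^*\|\le(1-t)\|u-u^*\|+t(r/2+C\tau)<r,
$$
provided $C\tau_0<r/2$. Thus $z+ts\in\mathcal U$, and the iteration is well defined.

Along the step, $\alpha_t=O(1)$ and $J(x+td)d=O(\eta+t\|d\|^2)=O(\eta)$, so $v_t=O(1)$. By \eqref{Hessian}, the second
derivative of $t\mapsto F_{\lambda,p}(z+ts)$ is at most $C(\|d\|^2+\eta)$. By \eqref{Coercive} and $|\alpha|\ge1/2$, its
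first derivative at $t=0$ is at most $-\delta(\|d\|^2+\eta)$. Hence \eqref{Armijo} holds if $\tau_0$ is small.

\emph{Step 3: convergence.} If $\sum t_k$ were finite, then \eqref{EtaStep} would bound $\varepsilon_k$ away from zero.
As $d_k$ is bounded, this would give $\inf t_k>0$, a contradiction. So $\sum t_k=\infty$, and $V(z_k)\to0$ by
\eqref{VStep}.

Let $p>2$ and put $Q_k=V(z_k)^2/\varepsilon_k^p$. By \eqref{EtaStep}, \eqref{VStep} and the choice of $\kappa$, for
small $\tau_0$ we have
$$
  \frac{Q_{k+1}}{Q_k}\le\frac{(1-(1-\kappa)t_k)^2}{1-(1/\rho+\kappa)t_k}\le1-\delta t_k .
$$
Hence $\varepsilon_k^{-p}\|d_k\|^2\le4Q_k\to0$. Thus $t_k=\tau$ for all large $k$, and \eqref{VStep} gives the stated
rate.
\end{proof}

\begin{remark}
The contrast between Theorems~\ref{Thm_Basic} and~\ref{Thm_Newton} does not come from the choice of starting points.
Take a feasible $\bar x\ne x^*$ near $x^*$, a small $\eta>0$, and a point $x=\bar x+O(\eta)$ with $h(x)=\eta u^*$. Then
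$(x,\eta^{1/p})\in\mathcal U$, while the corresponding point $(x,\eta)$ for the basic function satisfies
\eqref{BadStart}.
\end{remark}

\begin{remark}
The results above are proved for equality constraints only. For discrete gradient sequences we have shown failure on an
open set in general, and failure almost everywhere only in Example~\ref{Ex_Quadratic}. The negative results do not cover
quasi-Newton methods with unbounded condition numbers. Nor do they cover implementations that impose a fixed positive
lower bound on $\varepsilon$, which in general give up exactness.
\end{remark}

\end{document}
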